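# Optimal Dimension-Free Ranks for Learning Fourier Series With Tensor Trains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multidimensional Fourier series can reproduce Gaussian-kernel estimators, but their coefficient tensors are exponentially large. Wahls, Koivunen, Poor and Verhaegen constrained these tensors to be tensor trains of low rank and observed that little accuracy is lost. In this paper, the worst-case loss is determined. Up to an exponentially small discretization error, every function of unit norm in a Gaussian reproducing kernel Hilbert space lies within root-mean-square distance 2/r of a tensor-train Fourier series of rank r. This bound does not depend on the input dimension, the bandwidths or the input distribution. The rate is optimal. Sums of r separable functions, which include random Fourier features and the canonical tensor format, achieve essentially only 1/√r. The proof is constructive and leads to an algorithm in which a single linear least squares problem replaces non-convex alternating minimization. With N observations, rank N^{1/4} is sufficient, and in the worst case necessary, for the N^{-1/2} excess risk of kernel ridge regression.**

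***Index Terms*—Kernels, Tensor Train Format, Random Fourier Features, Approximation Rates, Risk Minimization**

## I. Introduction

Suppose that a function $F$ on $\mathcal X:=[-0.5,0.5]^d$ is to be estimated from noisy values $y[i]=F(x[i])+\varepsilon[i]$, $i=1,\dots,N$, at inputs drawn from a distribution $\mu$. An estimate $f$ is judged by its expected risk $R(f):=\mathbb E|y-f(x)|^2$. Kernel ridge regression minimizes

$$\frac1N\sum_{i=1}^N|y[i]-f(x[i])|^2+\lambda\|f\|^2 \tag{1}$$

over a reproducing kernel Hilbert space. The standard choice is the space $\mathcal H_\Sigma$ of the Gaussian kernel

$$k_\Sigma(x,x'):=e^{-(x-x')^T\Sigma(x-x')},\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)>0 .$$

Wahls et al. [1] proposed to use Fourier series with $m$ frequencies per coordinate instead. They showed that one such space approximates the Gaussian-kernel estimators for a whole compact set of bandwidths. To handle its $m^d$ coefficients, they required the coefficient tensor to be a tensor train [2] of rank $r$. In their experiments, very small ranks came close to kernel ridge regression and outperformed a much larger number of random Fourier features [3]. Related models have since been developed in, e.g., [4], [5], [6].

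The approximation guarantee in [1] concerns the series without the rank constraint. The question on which the method rests therefore remains: *which rank is needed to match a kernel estimator?*

A first answer follows from Maurey's sampling argument [7]. Every Fourier feature has rank one, and $r$ random features approximate a function of unit norm with error $r^{-1/2}$. To the best of our knowledge, no better rate has been established that is uniform in $d$ and $\mu$. Faster rates are known for Sobolev classes under product measures [8], where a tensorized orthogonal basis is available and truncated singular value decompositions control the error. The coordinates of real data are dependent, and these tools then no longer apply directly. Entrywise approximation by random embeddings [9] has the Monte Carlo rate, and the tensor-train sketches in [10] use ranks that grow with $d$. Convergence of tensor-train models to Gaussian processes for large ranks is studied in [6].

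In this paper, we show that the answer is $2/r$ for all $d$, $\Sigma$ and $\mu$, and that this is optimal up to a constant factor. A tensor train of rank $r$ thus has the guarantee of $r^2/4$ random Fourier features. We also determine the optimal rates under the normalization of [1, Corollary 2], and we give an algorithm that provably competes with kernel ridge regression.

The construction sweeps once through the coordinates. A few directions are carried along exactly, and the rest is completed with random frequencies. Combining deflation with sampling is familiar from trace estimation [11]. The difficulty here is that something is discarded at each of the $d$ steps, and that the resulting errors can add up coherently. We control them with the shrinkage rule of the Frequent Directions method [12], [13]. That method has been applied to random Fourier features along a stream of data points [14]. Here it runs along the coordinates, and it is arranged as an isometry so that the discarded parts can be reused.

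The results on approximation are stated in Section II. The tensor trains are constructed in Section III and used for risk minimization in Section IV. Section V contains the lower bounds, and Section VI concludes the paper.

## II. Approximation of Gaussian-Kernel Estimators Under a Rank Constraint

In this section, a rank bound for Fourier series is stated first. It is then transferred to Gaussian kernels.

Let $m\in2\mathbb N$, $p\geqslant1$, $\mathcal I:=\{-\frac m2,\dots,\frac m2-1\}$ and $\chi_l(t):=e^{-2\pi\mathrm i\,lt/p}$. As in [1], $\mathcal T_{m,p}$ denotes the space of all functions

$$f(x)=\sum_{l\in\mathcal I^d}c_l\,\chi_{l_1}(x_1)\cdots\chi_{l_d}(x_d).$$

The subset $\mathcal T^r_{m,p}$ consists of those $f$ for which $[c_l]$ is a tensor train of rank at most $r$. Equivalently,

$$f(x)=\Gamma_1(x_1)\cdots\Gamma_d(x_d), \tag{2}$$

where the matrices have sizes $1\times r,\ r\times r,\dots,\ r\times1$ and their entries are linear combinations of the $\chi_l$, $l\in\mathcal I$. The rank of a sum is at most the sum of the ranks [2].

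Let $q_1,\dots,q_d$ be strictly positive probability vectors on $\mathcal I$, and let $q(l):=\prod_kq_k(l_k)$. We call $q$ a *product weight* and set

$$\|f\|_q^2:=\sum_{l\in\mathcal I^d}\frac{|c_l|^2}{q(l)},\qquad \kappa_q(x,x'):=\prod_{k=1}^d\sum_{l\in\mathcal I}q_k(l)\chi_l(x_k-x_k').$$

With this norm, $\mathcal T_{m,p}$ is the reproducing kernel Hilbert space of $\kappa_q$. The following theorem is the main result.

**Theorem 1.** *Let $q$ be a product weight, $r\geqslant2$ and $f\in\mathcal T_{m,p}$. Then there is a random function $g\in\mathcal T^r_{m,p}$ such that, for every $x\in\mathcal X$,*

$$\mathbb E\,g(x)=f(x),\qquad \mathbb E|g(x)-f(x)|^2\leqslant\frac{4\|f\|_q^2}{r^2}. \tag{3}$$

*Proof:* See Section III. ■

Let $\|\cdot\|_\mu$ denote the norm of $L^2(\mu)$. Integrating (3) shows that, for every probability measure $\mu$, some realization of $g$ satisfies $\|f-g\|_\mu\leqslant2\|f\|_q/r$.

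Now fix $0<\underline\sigma<\bar\sigma$, and let $\mathcal E$ be the set of diagonal matrices with diagonal entries in $[\underline\sigma,\bar\sigma]$. The next lemma is a quantitative form of [1, Proposition 1] that also preserves norms.

**Lemma 2.** *Let $0<\eta\leqslant1$ and $L:=\ln(10d/\eta^2)$, and let*

$$p\geqslant\max\{2,\,2\sqrt{L/\underline\sigma}\},\qquad m\geqslant2+\tfrac{2p}{\pi}\sqrt{\bar\sigma L}. \tag{4}$$

*For every $\Sigma\in\mathcal E$, there is a product weight $q$ with $|k_\Sigma-\kappa_q|\leqslant\eta^2$ on $\mathcal X\times\mathcal X$. Furthermore, for every $f\in\mathcal H_\Sigma$, there is an $\tilde f\in\mathcal T_{m,p}$ with*

$$\|\tilde f\|_q\leqslant\|f\|_{\mathcal H_\Sigma},\qquad \sup_{\mathcal X}|f-\tilde f|\leqslant\eta\|f\|_{\mathcal H_\Sigma}.$$

*Proof:* See the appendix. ■

For a fixed range of bandwidths, $m=\mathcal O(\ln(10d/\eta))$ frequencies thus suffice. We consider three classes of estimators, in which the sums are finite and the centers $x[i]\in\mathcal X$ are arbitrary:

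$$\begin{aligned}
\mathcal B&:=\{f:\ \|f\|_{\mathcal H_\Sigma}\leqslant1\text{ for some }\Sigma\in\mathcal E\},\\
\mathcal L&:=\{\textstyle\sum_i\alpha_ik_\Sigma(\cdot,x[i]):\ \sum_i|\alpha_i|\leqslant1,\ \Sigma\in\mathcal E\},\\
\mathcal M&:=\{\textstyle\sum_i\alpha_ik_{\Sigma_i}(\cdot,x[i]):\ \sum_i|\alpha_i|\leqslant1,\ \Sigma_i\in\mathcal E\}.
\end{aligned}$$

The class $\mathcal B$ is the one relevant to (1). The classes $\mathcal L$ and $\mathcal M$ correspond to [1, Corollary 2] with one and with many bandwidth matrices.

**Corollary 3.** *Let $m,p$ satisfy (4). For every $d$, every $r\geqslant2$ and every probability measure $\mu$ on $\mathcal X$,*

$$\inf_{g\in\mathcal T^r_{m,p}}\|f-g\|_\mu\leqslant\eta+\begin{cases}2r^{-1},&f\in\mathcal B,\\7r^{-3/2},&f\in\mathcal L,\\r^{-1/2},&f\in\mathcal M.\end{cases}$$

*Proof:* The first bound follows from Theorem 1 and Lemma 2. For the other two, replace each Gaussian kernel by its $\kappa_q$, at a cost of at most $\eta^2\leqslant\eta$. Every function $\kappa_q(\cdot,x[i])$ has rank one, $q$-norm one and modulus at most one. By Maurey's argument [7], an absolutely convex combination of vectors in the unit ball of a Hilbert space is within $j^{-1/2}$ of a combination of $j$ of them. In $L^2(\mu)$ with $j=r$, this gives the third bound.

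For the second bound, let $r\geqslant3$, since $g=0$ suffices for $r=2$. Apply Maurey's argument in the norm $\|\cdot\|_q$ with $j=\lfloor r/2\rfloor\geqslant r/3$. Then apply Theorem 1 with rank $\lceil r/2\rceil$ to the remainder. The error is at most $(4/r)\sqrt{3/r}\leqslant7r^{-3/2}$. ■

The next proposition shows that all three rates are optimal. It also shows that the tensor train format and the mean-square error are both essential for the rate $1/r$.

**Proposition 4.** *There is a $c=c(\underline\sigma,\bar\sigma)>0$ such that, for every $r\geqslant2$, each of the following statements holds for a suitable $d$ and $\mu$.*

*(a) There is an $f\in\mathcal B$ with $\|f-g\|_\mu\geqslant\frac16r^{-1}$ for all $m,p$ and all $g\in\mathcal T^r_{m,p}$. The same holds for $\mathcal L$ with $\frac1{16}r^{-3/2}$, and for $\mathcal M$ with $cr^{-1/2}$.*

*(b) There is an $f\in\mathcal B$ with $\|f-g\|_\mu\geqslant c/(\sqrt r\ln r)$ for every sum $g$ of $r$ products of arbitrary univariate functions.*

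*(c) There is an $f\in\mathcal B$ with $\sup_{\mathcal X}|f-g|\geqslant cr^{-1/2}$ for all $m,p$ and all $g\in\mathcal T^r_{m,p}$.*

*Proof:* See Section V. ■

*Remark 5.* The bound $2/r+\eta$ holds, with suitable $m$ and $p$, for every product of continuous shift-invariant univariate kernels with unit diagonal. Examples are products of Laplace or Matérn kernels. Indeed, rounding and truncating the spectral measure of each factor gives a uniformly close $\kappa_q$. The second part of the proof of Lemma 2 uses nothing else.

## III. Construction of the Tensor Trains

The rank is split as $r=n+s$ with $n:=\lfloor r/2\rfloor$ and $s:=\lceil r/2\rceil$, so that $(n+1)s\geqslant r^2/4$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Define the unit vectors

$$\phi_k(t):=\big[\sqrt{q_k(l)}\,\chi_l(t)\big]_{l\in\mathcal I},\qquad\phi_{>k}(x):=\phi_{k+1}(x_{k+1})\otimes\dots\otimes\phi_d(x_d),$$

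and let $\phi:=\phi_{>0}$. Empty products equal one. Every $f\in\mathcal T_{m,p}$ can be written as $f(x)=h^*\phi(x)$ with $\|h\|=\|f\|_q$.

### A. An Isometric Sweep Through the Coordinates

A *splitting* is a family of matrices $A_k\in\mathbb C^{n\times nm}$ and $V_k\in\mathbb C^{nm\times nm}$ such that

$$A_k^*A_k+V_k^*V_k=I,\qquad k=1,\dots,d. \tag{5}$$

It acts on a vector $h\in\mathbb C^{m^d}$ as follows. Let $a_0$ be the first unit vector in $\mathbb C^n$, and let $C_0(h):=a_0h^T$. The columns of $C_{k-1}(h)$ are indexed by $(l_k,\dots,l_d)$. Moving $l_k$ into the row index gives a matrix $B_k(h)\in\mathbb C^{nm\times m^{d-k}}$. Its *kept* and *discarded* parts are

$$C_k(h):=A_kB_k(h),\qquad H_k(h):=V_kB_k(h).$$

Reshaping preserves inner products. Hence (5) and induction over $k$ give

$$h^*h'=C_d(h)^*C_d(h')+\sum_{k=1}^d\operatorname{tr}\big(H_k(h)^*H_k(h')\big) \tag{6}$$

for all $h$ and $h'$. For $h'=\phi(x)$, all of these matrices have rank at most one. Namely, with

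$$b_k(x):=a_{k-1}(x)\otimes\phi_k(x_k),\qquad a_k(x):=A_kb_k(x),\qquad v_k(x):=V_kb_k(x), \tag{7}$$

the matrices $B_k$, $C_k$ and $H_k$ equal $b_k\phi_{>k}^T$, $a_k\phi_{>k}^T$ and $v_k\phi_{>k}^T$, respectively. In particular,

$$\|a_d(x)\|^2+\sum_{k=1}^d\|v_k(x)\|^2=1. \tag{8}$$

The splitting is chosen with the shrinkage rule of [12]. Let $S=\sum_{i=1}^{nm}\gamma_iu_iu_i^*$ be an eigendecomposition with $\gamma_1\geqslant\gamma_2\geqslant\dots\geqslant0$, and let $\delta:=\gamma_{n+1}$. Put $\vartheta_i:=\delta/\gamma_i$ if $\gamma_i>\delta$, and $\vartheta_i:=1$ otherwise. We define $\operatorname{shrink}(S):=(A,V)$ by

$$A:=\big[\sqrt{1-\vartheta_i}\,u_i^*\big]_{i=1}^n,\qquad V:=\sum_{i=1}^{nm}\sqrt{\vartheta_i}\,u_iu_i^*.$$

Since $\vartheta_i=1$ for $i>n$, this pair satisfies (5). Moreover,

$$VSV^*=\sum_i\min\{\gamma_i,\delta\}\,u_iu_i^*. \tag{9}$$

The largest eigenvalue of this matrix is $\delta$, and it has multiplicity at least $n+1$.

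**Lemma 6.** *Let $\xi$ be a random unit vector in $\mathbb C^{m^d}$. For $k=1,\dots,d$, choose $(A_k,V_k):=\operatorname{shrink}(\mathbb E\,B_k(\xi)B_k(\xi)^*)$. Then*

$$\sum_{k=1}^d\big\|\mathbb E\,H_k(\xi)H_k(\xi)^*\big\|\leqslant\frac1{n+1}.$$

*Proof:* The choice is well defined because $B_k$ depends only on $A_1,\dots,A_{k-1}$. By (9), the norm of $\mathbb E\,H_k(\xi)H_k(\xi)^*$ is at most its trace divided by $n+1$. By (6), these traces sum to at most $\mathbb E\|\xi\|^2=1$. ■

### B. Completing the Discarded Parts With Random Frequencies

Fix any splitting. Draw $l^{(1)},\dots,l^{(s)}\in\mathcal I^d$ independently from $q$, and let $\chi_{>k}(l,x):=\prod_{i>k}\chi_{l_i}(x_i)$. The feature vector $z(x)$ is formed by stacking $a_d(x)$ and the blocks

$$s^{-1/2}\,v_k(x)\,\chi_{>k}(l^{(j)},x),\qquad k=1,\dots,d,\quad j=1,\dots,s. \tag{10}$$

Although there are $n+dmns$ features, all of their linear combinations have low rank.

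**Lemma 7.** *We have $\|z(x)\|=1$ for all $x$, and $w^*z\in\mathcal T^r_{m,p}$ for all vectors $w$.*

*Proof:* The first claim follows from (8) and $|\chi_l|=1$. Denote the blocks of $w$ by $w_0$ and $w_{k,j}$. Let $W_k$ be the matrix with rows $s^{-1/2}w_{k,j}^*$, $j=1,\dots,s$, and define the $r\times r$ matrices

$$M_k(t):=\begin{bmatrix}A_k(I_n\otimes\phi_k(t))&0\\W_kV_k(I_n\otimes\phi_k(t))&\operatorname{diag}\big(\chi_{l_k^{(j)}}(t)\big)_{j=1}^s\end{bmatrix}.$$

By induction, the vector $M_k(x_k)\cdots M_1(x_1)\,[a_0^T\ \ 0]^T$ consists of $a_k(x)$, followed by the $s$ numbers

$$s^{-1/2}\sum_{k'\leqslant k}w_{k',j}^*v_{k'}(x)\prod_{k'<i\leqslant k}\chi_{l_i^{(j)}}(x_i).$$

Therefore,

$$w^*z(x)=[w_0^*\ \ 1\ \cdots\ 1]\;M_d(x_d)\cdots M_1(x_1)\,[a_0^T\ \ 0]^T. \tag{11}$$

Transposing (11) and absorbing the two boundary vectors gives the form (2). ■

**Lemma 8.** *Let $f=h^*\phi$. There is a vector $w$, which depends on the sampled frequencies, such that $\mathbb E\|w\|^2=\|h\|^2$ and, for all $x$, $\mathbb E\,w^*z(x)=f(x)$ and*

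$$\mathbb E|w^*z(x)-f(x)|^2\leqslant\frac1s\Big(\sum_{k=1}^d\|H_k(h)^*v_k(x)\|\Big)^2. \tag{12}$$

*Consequently, for every probability measure $\mu$,*

$$\mathbb E\|w^*z-f\|_\mu^2\leqslant\frac{\Delta_\mu}{s}\|f\|_q^2,\qquad\Delta_\mu:=\sum_{k=1}^d\Big\|\int v_kv_k^*\,d\mu\Big\|. \tag{13}$$

*Proof:* For $l\in\mathcal I^d$, let $\omega_k(l)$ be the column $(l_{k+1},\dots,l_d)$ of $H_k(h)$, divided by $\prod_{i>k}\sqrt{q_i(l_i)}$. If $l$ is drawn from $q$, then

$$\mathbb E\,\omega_k(l)\omega_k(l)^*=H_k(h)H_k(h)^*. \tag{14}$$

Set $w_0:=C_d(h)$ and $w_{k,j}:=s^{-1/2}\omega_k(l^{(j)})$. Then (6) and (14) give $\mathbb E\|w\|^2=\|h\|^2$. Furthermore,

$$w^*z(x)=C_d(h)^*a_d(x)+\frac1s\sum_{j=1}^sY(l^{(j)},x),\qquad Y(l,x):=\sum_{k=1}^d\omega_k(l)^*v_k(x)\,\chi_{>k}(l,x).$$

The $k$th term of $Y$ has mean $\operatorname{tr}\big(H_k(h)^*v_k(x)\phi_{>k}(x)^T\big)$. Thus (6) with $h'=\phi(x)$ shows that $\mathbb E\,w^*z(x)=f(x)$.

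Since $|\chi_{>k}|=1$, it follows from (14) that the same term has second moment $\|H_k(h)^*v_k(x)\|^2$. Minkowski's inequality in the sum over $k$ and independence in the sum over $j$ now give (12).

Finally, $\int\|H_k(h)^*v_k\|^2d\mu\leqslant\|\int v_kv_k^*d\mu\|\,\|H_k(h)\|_F^2$. By Minkowski's inequality in $L^2(\mu)$, the Cauchy–Schwarz inequality and (6),

$$\Big\|\sum_k\|H_k(h)^*v_k\|\Big\|_\mu\leqslant\sum_k\Big\|\int v_kv_k^*d\mu\Big\|^{1/2}\|H_k(h)\|_F\leqslant\sqrt{\Delta_\mu}\,\|h\|.$$

This proves (13). ■

*Proof of Theorem 1:* We may assume that $f=h^*\phi$ with $\|h\|=1$. Choose the splitting of Lemma 6 for the deterministic vector $\xi=h$. Let $g:=w^*z$ be as in Lemma 8. It is unbiased, and it belongs to $\mathcal T^r_{m,p}$ by Lemma 7. Lemma 6 and (8) give

$$\Big(\sum_k\|H_k(h)^*v_k(x)\|\Big)^2\leqslant\sum_k\|H_k(h)\|^2\,\sum_k\|v_k(x)\|^2\leqslant\frac1{n+1}.$$

By (12), the variance of $g(x)$ is at most $1/((n+1)s)\leqslant4/r^2$. ■

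## IV. Risk Minimization by Linear Least Squares

In the proof of Theorem 1, the splitting was adapted to $f$. It can be adapted to the inputs instead. Lemma 6 with $\xi=\phi(x)$, $x\sim\mu$, shows that

$$(A_k,V_k)=\operatorname{shrink}\Big(\int b_kb_k^*\,d\mu\Big)\ \text{ for all }k\quad\Longrightarrow\quad\Delta_\mu\leqslant\frac1{n+1}. \tag{15}$$

The functions $w^*z$ then form a random *linear* subspace of the non-convex set $\mathcal T^r_{m,p}$. It does not depend on $f$, and (13) holds for each $f$. Algorithm 1 minimizes the regularized empirical risk over this subspace.

---

**Algorithm 1** Risk minimization over a linear subspace of $\mathcal T^r_{m,p}$

Input: observations $(x[i],y[i])$, product weight $q$, rank $r\geqslant2$, $\lambda>0$

1. For $k=1,\dots,d$:
   - Compute $b_k(x[i])$ for all $i$ using (7).
   - Set $\hat S_k:=\frac1N\sum_ib_k(x[i])b_k(x[i])^*$ and $(A_k,V_k):=\operatorname{shrink}(\hat S_k)$.
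2. Draw $l^{(1)},\dots,l^{(s)}$ from $q$, which defines $z$ by (10).
3. Find the minimizer $\hat w$ of $J(w):=\frac1N\sum_i|y[i]-w^*z(x[i])|^2+\lambda\|w\|^2$.

Output: $\hat f:=\hat w^*z\in\mathcal T^r_{m,p}$ in the form (11)

---

**Theorem 9.** *(a) For any fixed observations, Algorithm 1 satisfies*

$$\mathbb E\,J(\hat w)\leqslant\min_{f\in\mathcal T_{m,p}}\Big\{\frac1N\sum_{i=1}^N|y[i]-f(x[i])|^2+\Big(\lambda+\frac4{r^2}\Big)\|f\|_q^2\Big\}.$$

*(b) Let the observations be i.i.d. with $\mathbb E y^2<\infty$. Suppose that each $\hat S_k$ is instead averaged over its own independent batch of $N_0:=\lceil48dr\ln(dmr^2)\rceil$ unlabeled inputs from $\mu$. Then*

$$\mathbb E\,R(\hat f)\leqslant\Big(1+\frac1{N\lambda}\Big)^2\min_{f\in\mathcal T_{m,p}}\Big\{R(f)+\Big(\lambda+\frac{20}{r^2}\Big)\|f\|_q^2\Big\}.$$

*Proof:* Let $w$ be the vector that Lemma 8 assigns to $f$. Since $w^*z$ is unbiased, averaging over the frequencies gives

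$$\mathbb E|y-w^*z(x)|^2=|y-f(x)|^2+\mathbb E|w^*z(x)-f(x)|^2. \tag{16}$$

Part (a) follows from $J(\hat w)\leqslant J(w)$, together with (13) and (15) for the empirical measure.

For part (b), we first bound $\Delta_\mu$. Let $S_k:=\int b_kb_k^*d\mu$ and $\theta:=1/(2d(n+1))$. Condition on the earlier batches. Because $\|b_k\|\leqslant1$, the positive semi-definite matrices

$$(S_k+\theta I)^{-1/2}\big(b_k(x)b_k(x)^*+\theta I\big)(S_k+\theta I)^{-1/2}$$

have norm at most $2/\theta$, and their mean is $I$. By the matrix Chernoff bound [15, Theorem 1.1], an average of $N_0$ independent copies lies between $\frac12I$ and $\frac32I$, except with probability at most $2nm\,e^{-N_0\theta/24}\leqslant1/(d(n+1))$. Hence, with probability at least $1-1/(n+1)$,

$$\tfrac13(2\hat S_k-\theta I)\preceq S_k\preceq2\hat S_k+\theta I\qquad\text{for all }k.$$

Let $\delta_k$ be the threshold in $\operatorname{shrink}(\hat S_k)$. On this event, (9) and $\|V_k\|\leqslant1$ imply

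$$\|V_kS_kV_k^*\|\leqslant2\delta_k+\theta,\qquad\operatorname{tr}(V_kS_kV_k^*)\geqslant\tfrac{n+1}3(2\delta_k-\theta).$$

For the second inequality, the trace is bounded below by its part on the $n+1$ leading eigenvectors of $\hat S_k$. The traces sum to at most one by (8). Therefore $\Delta_\mu\leqslant\frac3{n+1}+2d\theta=\frac4{n+1}$. Outside the event, (8) still gives $\Delta_\mu\leqslant1$. Thus $\mathbb E\Delta_\mu\leqslant5/(n+1)$, and (13) and (16) yield

$$\mathbb E\big[R(w^*z)+\lambda\|w\|^2\big]\leqslant R(f)+(\lambda+20/r^2)\|f\|_q^2. \tag{17}$$

The last step is a standard leave-one-out argument [16]. Condition on the unlabeled inputs and the frequencies, which fixes $z$ and $w$. Add an independent observation with index $N+1$, and write $z_i:=z(x[i])$. Let $w^+$ minimize $\sum_{i\leqslant N+1}|y[i]-u^*z_i|^2+N\lambda\|u\|^2$ over $u$. By the Sherman–Morrison formula, the residual of $\hat w$ at the new observation equals that of $w^+$ multiplied by

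$$1+z_{N+1}^*\Big(\sum_{i\leqslant N}z_iz_i^*+N\lambda I\Big)^{-1}z_{N+1}\leqslant1+\frac1{N\lambda}.$$

By symmetry, all $N+1$ residuals of $w^+$ have the same second moment. By the minimality of $w^+$, this moment is at most $R(w^*z)+\lambda\|w\|^2$. The claim now follows from (17). ■

**Corollary 10.** *In the setting of Theorem 9(b), let $N\geqslant2$, $F\in\mathcal H_\Sigma$ with $\Sigma\in\mathcal E$, and $\mathbb E[\varepsilon\,|\,x]=0$. Choose $\lambda=N^{-1/2}$ and $r=\lceil N^{1/4}\rceil$, and take $m,p,q$ from Lemma 2 with $\eta=1/r$. Then*

$$\mathbb E\,R(\hat f)-R(F)\leqslant\frac{3R(F)+88\|F\|^2_{\mathcal H_\Sigma}}{\sqrt N}.$$

*Any estimator with values in $\mathcal T^r_{m,p}$ that has such a guarantee for all $d$, $\mu$ and $F$ needs $r=\Omega(N^{1/4})$.*

*Proof:* We have $R(f)=R(F)+\|f-F\|_\mu^2$. Inserting the function $\tilde F$ of Lemma 2 into Theorem 9(b) gives

$$\mathbb E\,R(\hat f)\leqslant(1+N^{-1/2})^2\big(R(F)+22N^{-1/2}\|F\|^2_{\mathcal H_\Sigma}\big),$$

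which implies the bound. By Proposition 4(a), some $F\in\mathcal B$ forces an excess risk of at least $1/(36r^2)$. ■

For comparison, the analysis of random features in [17] obtains this rate, with high probability, from $\mathcal O(\sqrt N\ln N)$ features.

*Remark 11.* Step 1 of Algorithm 1 takes $\mathcal O(d(N+mr)m^2r^2)$ flops. By (10), a product with $[z(x[1])\ \cdots\ z(x[N])]$ or its adjoint takes $\mathcal O(d(N+mr)mr^2)$ flops. Since $\|z\|=1$, the normal equations have condition number at most $1+1/\lambda$. For $\lambda\geqslant r^{-2}$, conjugate gradients therefore reach relative accuracy $\epsilon$ with a total of

$$\mathcal O\big(d(N+mr)mr^2(m+r\ln(2/\epsilon))\big)$$

flops. For $\ln(2/\epsilon)\leqslant mr$, this is within the bound $\mathcal O(d(N+mr^2)m^2r^4)$ for a *single* iteration of alternating least squares [1, Remark 8]. The batches in Theorem 9(b) add a cost that is polynomial in $d,m,r$ and does not otherwise depend on $N$. Note that Algorithm 1 competes with the best kernel estimator. It is not claimed to find the best element of $\mathcal T^r_{m,p}$.

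*Remark 12.* As in [13], the splitting (15) adapts to favorable distributions. Let $P$ project onto the span of $\phi(x^1),\dots,\phi(x^t)$ for any $t\leqslant n$ points, and let $\tau:=\int\|(I-P)\phi\|^2d\mu$ be the corresponding Nyström error. Let $\Pi_k$ project onto the orthogonal complement of $v_k(x^1),\dots,v_k(x^t)$. Then $\Pi_kH_k(P\phi(x))=0$, so that $\|\Pi_kv_k(x)\|\leqslant\|H_k((I-P)\phi(x))\|_F$. By (9) and (6),

$$(n+1-t)\Delta_\mu\leqslant\sum_k\int\|\Pi_kv_k\|^2d\mu\leqslant\tau.$$

The mean-square error in (13) is thus at most $8\tau\|f\|_q^2/r^2$ for every set of at most $n/2$ centers. The algorithm does not need to know these centers.

## V. Lower Bounds

This section contains the proof of Proposition 4. Unless stated otherwise, $\Sigma=\sigma I$ with $\sigma:=\underline\sigma$, and $k$ is the Gaussian kernel on the indicated group of coordinates. Repeating every coordinate of a set of points $j$ times has the effect of replacing $\sigma$ by $j\sigma$.

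*Proof of (a):* Let $\nu\geqslant2r$. For $a=1,\dots,\nu$, let $u_a\in\mathbb R^\nu$ have the entry $\frac12$ in position $a$ and $-\frac12$ elsewhere. Let $\mu$ be uniform on the $\nu^2$ points $(u_a,u_b)$. By (2), the values of any $g\in\mathcal T^r_{m,p}$ on this grid form a matrix of rank at most $r$. If all singular values of the matrix $[f(u_a,u_b)]$ are at least $\varsigma$, the Eckart–Young theorem gives

$$\|f-g\|_\mu^2\geqslant\frac{(\nu-r)\varsigma^2}{\nu^2}\geqslant\frac{\varsigma^2}{2\nu}. \tag{18}$$

For $\mathcal B$ and $\mathcal L$, take $\nu=2r$. The matrix $K:=[k(u_a,u_b)]$ has unit diagonal and off-diagonal entries $e^{-2\sigma}$. After repeating coordinates, we may assume that $K\succeq\frac12I$. The function

$$f(x,x'):=\nu^{-1/2}\sum_{a,b}(K^{-1})_{ab}\,k(x,u_a)\,k(x',u_b)$$

has norm one and the value matrix $K/\sqrt\nu$. Hence (18) is at least $1/(32r^2)$. The function $\nu^{-1}\sum_ak(x,u_a)k(x',u_a)$ belongs to $\mathcal L$ and has the value matrix $K^2/\nu$. Here (18) is at least $1/(256r^3)$.

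For $\mathcal M$, let $\nu\in[2r,4r)$ be a power of two, and do not repeat coordinates. A Gaussian centered at $(-\frac12,\dots,-\frac12)$ has the values $e^{-\sigma_a}e^{-\sigma_{\nu+b}}$ on the grid. Put $\beta_\pm:=\frac12(e^{-\underline\sigma}\pm e^{-\bar\sigma})$. Choosing bandwidths in $\{\underline\sigma,\bar\sigma\}$ produces the values $(\beta_++\beta_-\zeta_a)(\beta_++\beta_-\zeta'_b)$ for any sign vectors $\zeta,\zeta'$. A signed average over the four pairs $(\pm\zeta,\pm\zeta')$ shows that $\beta_-^2\zeta\zeta'^T$ is the value matrix of an element of $\mathcal M$.

Let $O$ be an orthogonal Hadamard matrix, with entries $\pm\nu^{-1/2}$, and let $G$ be a standard normal vector. By the arcsine formula for Gaussian signs,

$$\mathbb E\,\operatorname{sign}(OG)\operatorname{sign}(G)^T=\tfrac2\pi\sqrt\nu\,\arcsin(\nu^{-1/2})\,O.$$

Since $\mathcal M$ is convex, it contains a function with $\varsigma\geqslant2\beta_-^2/\pi$. The claim follows from (18). ■

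*Proof of (b):* Let $\nu=2^t$, $t\geqslant1$, be the least power of two with $\nu>8t(t+2)r$. Then $\nu=\mathcal O(r\ln^2r)$. Let $\mu$ be uniform on $\{\pm\frac12\}^t$, with coordinates repeated until the kernel matrix is at least $\frac12I$. For each of the $2^\nu$ sign vectors $\zeta$, the kernel interpolant $f_\zeta$ of the values $\zeta/\sqrt{2\nu}$ belongs to $\mathcal B$.

Suppose that every $f_\zeta$ had an approximation $g$ of the stated form with $\|f_\zeta-g\|_\mu^2<1/(20\nu)$. After a small perturbation, $\operatorname{Re}g$ has no zeros on the grid. Its signs differ from $\zeta$ in fewer than $\nu/10$ positions. One sign pattern therefore serves at most $2^{\nu/2}$ vectors $\zeta$, so at least $2^{\nu/2}$ patterns must occur.

On the other hand, the $\nu$ values of $\operatorname{Re}g$ are polynomials of degree $t$ in $Q=4tr$ real parameters. By Warren's theorem [18], $\nu\geqslant Q$ such polynomials have at most $(4et\nu/Q)^Q$ patterns of nonzero signs. This number is at most $2^{4tr(t+2)}<2^{\nu/2}$, a contradiction. ■

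*Proof of (c):* Let $\nu=2r+1$ and $x,x'\in[-\frac12,\frac12]^\nu$. The functions $\sqrt{2\sigma}\,x_ie^{-\sigma\|x\|^2}$ are orthonormal in $\mathcal H_{\sigma I}$, as the power series of $e^{2\sigma x^Tx'}$ shows. Hence

$$f(x,x'):=2\sigma\nu^{-1/2}\,x^Tx'\,e^{-\sigma(\|x\|^2+\|x'\|^2)}$$

has norm one. Write $g(x,x')=\sum_{i\leqslant r}g_i(x)\tilde g_i(x')$ with continuous $g_i$. By the Borsuk–Ulam theorem, some $x$ with $\|x\|=\frac12$ satisfies $g_i(x)=g_i(-x)$ for all $i$. Then $g(x,x)=g(-x,x)$, whereas $f(\pm x,x)=\pm\sigma e^{-\sigma/2}/(2\sqrt\nu)$. ■

## VI. Conclusion

The worst-case cost of the rank constraint introduced in [1] has been determined up to constant factors. On the unit ball of a Gaussian reproducing kernel Hilbert space it is of order $1/r$, uniformly over the dimension, the bandwidths and the input distribution. This is quadratically better than what separable terms can achieve, up to a logarithm, and it can be realized by linear least squares.

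The results concern the rank. A tensor train stores $\mathcal O(dmr^2)$ numbers, so no worst-case advantage in memory over random features is implied. Two questions are left open. The first is whether a dimension-free rank of the order of the square root of the effective dimension of (1) always suffices. The second is whether Theorem 1 extends to product kernels that are not shift-invariant, since Lemma 8 relies on $|\chi_l|=1$.

## Appendix: Proof of Lemma 2

We periodize the Gaussian as in [19] and [1]. Let $\sigma\in[\underline\sigma,\bar\sigma]$ and $\rho(u):=\frac{\sqrt\pi}{p\sqrt\sigma}e^{-\pi^2u^2/(\sigma p^2)}$. By Poisson summation,

$$\sum_{l\in\mathbb Z}\rho(l)\chi_l(t)=\sum_{j\in\mathbb Z}e^{-\sigma(t+jp)^2}.$$

Let $|t|\leqslant1$. For $j\neq0$, we have $|t+jp|\geqslant|j|p/2$. By (4), these terms sum to at most $2\sum_{j\geqslant1}e^{-jL}\leqslant4e^{-L}$. Also by (4),

$$\sum_{l\notin\mathcal I}\rho(l)\leqslant2\int_{m/2-1}^\infty\rho(u)\,du\leqslant e^{-\pi^2(m/2-1)^2/(\sigma p^2)}\leqslant e^{-L}.$$

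Hence $U(t):=\sum_{l\in\mathcal I}\rho(l)\chi_l(t)$ is within $5e^{-L}$ of $e^{-\sigma t^2}$. Since $|U(t)|\leqslant U(0)$, dividing by $U(0)$ changes $U(t)$ by at most $|1-U(0)|\leqslant5e^{-L}$.

Let $q_k(l):=\rho(l)/U(0)$, with $\sigma=\sigma_k$. All factors of $k_\Sigma$ and $\kappa_q$ have modulus at most one. Therefore $|k_\Sigma-\kappa_q|\leqslant10de^{-L}=\eta^2$.

For the second claim, assume that $\|f\|_{\mathcal H_\Sigma}=1$. The unit ball of $\|\cdot\|_q$ is a compact convex subset of $C(\mathcal X)$. By the Hahn–Banach theorem, its uniform distance from $f$ equals

$$\sup_\nu\Big\{\operatorname{Re}\int f\,d\nu-\Big(\iint\kappa_q\,d\nu\,d\bar\nu\Big)^{1/2}\Big\},$$

where $\nu$ ranges over the complex measures of total variation at most one. The reproducing property gives

$$\Big|\int f\,d\nu\Big|^2\leqslant\iint k_\Sigma\,d\nu\,d\bar\nu\leqslant\iint\kappa_q\,d\nu\,d\bar\nu+\eta^2.$$

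The distance is therefore at most $\eta$, and it is attained by compactness. ■
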